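# A Sharp Termination Threshold for the $\ell^0$ Primal-Dual Active Set Method on the Five-Point Laplacian with Odd Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual active set method of Ito and Kunisch is studied for the $\ell^0$-penalized five-point Laplacian on an $n\times n$ grid of mesh size $h$, started from the unpenalized solution. The weight in the active set rule is $c/h^2$, and $c=4$ gives the original method. The load is Lipschitz, odd about a midline of the square, and nonnegative on one side of it. For such loads, termination on fine grids with even $n$ is governed by
$$c_*=(1+\sqrt2)\,e^{2G/\pi}=4.3253\ldots,$$
where $G$ is Catalan's constant. If $c<c_*$, the method cycles on all sufficiently fine even grids, for every such nonzero load and every sufficiently small penalty. If $c>c_*$, it terminates on all sufficiently fine grids, for every penalty. For nonnegative loads, where termination is known, a mesh-dependent example is given that needs $(n^2-1)/72$ steps.

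**Keywords** $\ell^0$ optimization, primal-dual active set method, M-matrix, cycling, discrete free boundary, Wiener–Hopf factorization.

**MSC Classification** 49M15, 65K10, 65N06, 90C26.

## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^{n^2}}\ \tfrac12(Qx,x)-(f,x)+\beta|x|_0,\qquad Q=h^{-2}L,\quad h=\tfrac1{n+1}.\tag{1.1}$$
Here $\beta>0$, $|x|_0$ counts the nonzero entries of $x$, and $L$ is the five-point Dirichlet matrix on the interior nodes of the unit square, with entries $4$ and $-1$. If $A$ is the discrete gradient and $f=A^Tb$, then (1.1) is equivalent to minimizing $\frac12|Ax-b|_2^2+\beta|x|_0$.

For a weight $\Lambda=c\,h^{-2}$, $c>0$, the primal-dual active set method starts from $x^0=Q^{-1}f$, $\lambda^0=0$, and solves
$$Qx^{k+1}+\lambda^{k+1}=f,\qquad
\begin{cases}\lambda^{k+1}_p=0&\text{if }|\lambda^k_p+\Lambda x^k_p|^2>2\beta\Lambda,\\ x^{k+1}_p=0&\text{otherwise.}\end{cases}\tag{1.2}$$
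It *terminates* if two successive iterates agree. Otherwise it *cycles*, since there are finitely many active sets.

Ito and Kunisch [IK] introduced the method with $\Lambda$ equal to the diagonal of $Q$, that is, $c=4$. They proved termination for M-matrices when $f\ge0$. Problem (1.1) is their M-matrix test problem, and in [IK, Section 6.2] they observed monotone convergence also for a smooth load that changes sign. This suggests that smoothness of the load might replace the sign condition. We show that it cannot, and we find the weight needed for the following class of loads, sampled at the nodes:

**(H)** $f$ is Lipschitz on $[0,1]^2$, $f(1-\xi_1,\xi_2)=-f(\xi_1,\xi_2)$, and $f\ge0$ for $\xi_1\ge\frac12$.

Let $G$ be Catalan's constant and set
$$c_*=(1+\sqrt2)\,e^{2G/\pi}=4.3253\ldots$$
Under (H) we prove the following.

- If $c<c_*$, $f\not\equiv0$ and $\beta<\beta_0(f,c)$, the method cycles for all sufficiently large even $n$ (Theorem 4.1).
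- If $c>c_*$ and $\beta>0$, it terminates for all sufficiently large $n$ (Theorem 4.2).

For example, take $f=\xi_1-\frac12$ and a small fixed $\beta$. The original method then terminates for every odd $n$ (Corollary 2.1) and cycles for every large even $n$. We also show that for $f\ge0$ the bound $O(n^2)$ on the number of steps, which follows from [IK, Proposition 5.2], has the right order in the worst case.

Let us mention the closest earlier work. Jiao, Jin and Lu [JJL, Example 3.1] gave a two-variable cycle for the same method, from a chosen initial set and for a particular window of penalties. They proved convergence of a continuation variant under incoherence or restricted isometry conditions. Ghilli and Kunisch [GK] extended the diagonal dominance theory of [IK] to $\ell^p$-type penalties. The usual descent argument, as in Foucart's analysis of hard thresholding pursuit [F], needs $\Lambda$ above the largest eigenvalue of $Q$. On fine grids this means $c\ge8$. Growth of iteration counts under mesh refinement is studied for obstacle problems in [PH].

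For nonnegative functions, zero load and $c=4$, the fixed point conditions of (1.2) are, up to ties, the lattice free boundary problem of Feldman and Smart [FS]. They solve its half-space problems by factorization, and Catalan's constant appears in [FS, Remark 2.16]. We use the same general strategy of passing to half-plane solutions, along with barrier arguments that are standard for free boundaries [CS]. The obstruction found here arises where a positive and a negative phase come into contact, which does not happen in their one-phase problem.

The paper is organized as follows. Section 2 contains a-priori estimates. Section 3 analyzes the limits of iterates near the midline. Section 4 proves both sides of the threshold, and Section 5 gives the example with quadratically many steps.

## 2 Scaling and A-Priori Estimates

Set $\tau=h\sqrt{2\beta/c}$, $u=x/\tau$, $\mu=h^2\lambda/\tau$ and $g=h^2f/\tau$. With $S^0$ the whole grid, (1.2) becomes
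$$Lu^k+\mu^k=g,\qquad \mu^k=0\text{ on }S^k,\qquad u^k=0\text{ off }S^k,$$
$$S^{k+1}=\{p\in S^k:|u^k(p)|>1\}\cup\{p\notin S^k:|\mu^k(p)|>c\}.$$

Under (H) all iterates are odd about the midline, and we restrict them to the right half of the grid. If $n$ is odd, $u^k$ and $\mu^k$ vanish on the middle column, which acts as a Dirichlet boundary.

If $n$ is even, we label the node $(\frac12+(i-\frac12)h,\,jh)$ by $(i,j)$. Oddness means $u(1-i,j)=-u(i,j)$, and so for $i\ge1$
$$Lu(p)=\delta(p)u(p)-\sum_{p'}u(p'),\qquad \delta(i,j)=\begin{cases}5&i=1,\\4&i\ge2,\end{cases}\tag{2.1}$$
where $p'$ runs over the neighbours of $p$ in columns $\ge1$. We also use (2.1) on the half-plane $\Pi=\{(i,j)\in\mathbb Z^2:i\ge1\}$, and call $u$ *harmonic* where $Lu=0$. The function $\ell(i,j)=i-\frac12$ is harmonic on $\Pi$.

For odd $n$, and for $f\ge0$ on the whole grid, put $\delta\equiv4$. In all three situations the matrix is an M-matrix and the load is nonnegative. Hence $u^k\ge0$ and $\mu^k\ge0$.

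**Lemma 2.1.** *In these situations, if $S^0\supset\dots\supset S^k$, then $u^0\ge\dots\ge u^k$ and $\mu^k\le\delta$.*

*Proof.* For $l<k$, the difference $u^l-u^{l+1}$ is harmonic on $S^{l+1}$ and nonnegative elsewhere, so it is nonnegative. If $p\notin S^k$, choose $l<k$ with $p\in S^l\setminus S^{l+1}$. Then
$$\mu^k(p)=g(p)+\sum_{p'}u^k(p')\le g(p)+\sum_{p'}u^l(p')=\delta(p)u^l(p)\le\delta(p).\qquad\square$$

**Corollary 2.1.** *Let $c\ge4$. If $f\ge0$, or if (H) holds and $n$ is odd, then the sets $S^k$ decrease and the method terminates.*

For $f\ge0$ and $c=4$ this is the termination result of [IK].

We call $u:\Pi\to[0,\infty)$ a *profile* if its odd extension is Lipschitz on $\mathbb Z^2$ and $u$ is harmonic wherever $u>0$. Its *multiplier* and *slope* are
$$\mu=-Lu\ge0,\qquad s=\sup_\Pi u/\ell<\infty.$$

**Lemma 2.2.** *Fix $\beta$, $c$ and $f$ satisfying (H). For infinitely many even $n$, let $(u_n,\mu_n)$ be an iterate with $\mu_n\le5$, and let $1\le j_n\le n$. Along a subsequence, $u_n(\cdot,j_n+\cdot)$, extended by zero, converges pointwise to a profile $u$. If $u\not\equiv0$, then $\min(j_n,n+1-j_n)\to\infty$ and $\mu_n(\cdot,j_n+\cdot)\to\mu$.*

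*Proof.* There is an $M$ independent of $n$ such that $|g|\le Mh$ and $g$ changes by at most $Mh^2$ along an edge. We use the barrier $t(n+1-t)/2$, where $t$ is a row or column number counted from the boundary of the square.

Since $0\le u_n\le u^0$ on the right half, the barrier gives $|u_n|\le M/2$ next to the boundary. Since $\mu_n\le5$, we have $|u_n|\le5$ next to any node outside the current set $S$.

For a unit lattice vector $e$, consider $w(p)=u_n(p+e)-u_n(p)$ on the full grid. If $p,p+e\in S$, then $|Lw(p)|\le Mh^2$. Otherwise $|w(p)|\le\max(5,M/2)$. The same barrier yields
$$|w|\le C:=\max(5,M/2)+M/8.$$
In particular $u_n\le C\ell$. A subsequence therefore converges, and its limit is a profile because $g\to0$.

Suppose $j_n$ is constant along a further subsequence. In the original row numbering the limit satisfies $Lu\le0$ and $0\le u\le C\min(\ell,j)$ for $i,j\ge1$. Comparison with the harmonic function $2C\ell j/R$ on $i,j\le R$ gives $u\equiv0$ as $R\to\infty$. The upper boundary is treated in the same way. Away from these boundaries, $\mu_n=g-Lu_n$ converges to $\mu$. $\square$

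## 3 Profiles on the Half-Plane

### 3.1 Reduction to One Column

Let $\omega$ be the potential kernel of simple random walk on $\mathbb Z^2$. We use the classical values [S, §15]
$$\omega(0,0)=0,\quad\omega(1,0)=1,\quad\omega(1,1)=\tfrac4\pi,$$
$$\omega(2,0)=4-\tfrac8\pi,\quad\omega(2,1)=\tfrac8\pi-1,\quad\omega(2,2)=\tfrac{16}{3\pi}.$$

Let $P_j$ be the probability that the walk from $(1,0)$ first meets column $0$ at $(0,j)$. If $w$ is defined for $i\ge m$ and harmonic for $i>m$, then
$$w(m+1,\cdot)=P*w(m,\cdot)\ \text{ if $w$ is bounded},\qquad w(m+1,\cdot)\ge P*w(m,\cdot)\ \text{ if }w\ge0.\tag{3.1}$$
The symbol of $P$ is the root $r(\theta)\in(0,1]$ of $r+r^{-1}=4-2\cos\theta$.

The number $P_j$ is also the Dirichlet Green function of the half-plane between $(1,0)$ and $(1,j)$. Reflection and the sine transform in $i$ give, respectively,
$$P_j=\frac{\omega(2,j)-\omega(0,j)}4=\frac2\pi\int_0^\pi\frac{r(\theta)^{|j|}\sin^2\theta}{r(\theta)^{-1}-r(\theta)}\,d\theta.\tag{3.2}$$
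Put $K_1=1+P_1$ and $K_j=P_j$ for $j\ge2$. Then
$$P_0=1-\tfrac2\pi,\qquad K_1=\tfrac12+\tfrac2\pi,\qquad K_2=\tfrac{10}{3\pi}-1.$$
By (3.2), $(P_j)_{j\ge1}$ is positive, decreasing and log-convex. Raising the first term preserves these properties, so $(K_j)_{j\ge1}$ has them too.

For $\delta\in\{4,5\}$ define, on bounded sequences,
$$(T_\delta a)_j=\delta a_j-a_{j-1}-a_{j+1}-(P*a)_j=(\delta-P_0)a_j-\sum_{l\ne j}K_{|j-l|}a_l.$$
This operator has negative off-diagonal entries and row sums $\delta-3>0$. For a finite interval $I\subset\mathbb Z$, let $\rho^{I,\delta}$ solve $T_\delta\rho=1$ on $I$ and $\rho=0$ off $I$. By comparison, $0\le\rho^{I,\delta}\le1/(\delta-3)$, and $\rho^{I,\delta}$ increases with $I$. Moreover,
$$\rho^{I,4}\ge(0.48,\,0.625,\,0.625,\,0.48)\quad\text{if }|I|=4,\tag{3.3}$$
$$\rho^{I,5}\ge(0.308,\,0.365,\,0.308)\quad\text{if }|I|=3.\tag{3.4}$$
Indeed, applying $T_\delta$ to these vectors gives values below $0.998$ on $I$, even when the term with $K_3$ is omitted.

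**Lemma 3.1.** *Let $s\ge0$, let $w\ge s(i-m)$ for $i\ge m$, and let $w$ be harmonic for $i>m$. If*
$$\delta w(m,j)\ge w(m+1,j)+w(m,j-1)+w(m,j+1)\qquad(j\in I),$$
*then $w(m,\cdot)\ge s\rho^{I,\delta}$.*

*Proof.* By (3.1), $w(m+1,\cdot)\ge s+P*w(m,\cdot)$. Let $a$ equal $w(m,\cdot)$ on $I$ and zero elsewhere. Then $T_\delta a\ge s$ on $I$, and comparison applies. $\square$

### 3.2 Wiener–Hopf Factorization

The symbol of $T_5$ is $\sigma=5-2\cos\theta-r=1+r^{-1}$. Thus $\sigma(0)=2$ and
$$\sigma^2=r^{-1}(6-2\cos\theta).$$
The mean of $\log(6-2\cos\theta)$ is $2\log(1+\sqrt2)$. The mean of $\log r^{-1}$ equals the mean of $\log(4-2\cos\theta-2\cos\theta')$ over the torus, which is $4G/\pi$ [Kas]. Hence $c_*$ is the geometric mean of $\sigma$.

The factorization below is the classical one for random walks [S, §17]. For its monotonicity properties we use Kaluza's theorem [Kal]: if $(t_k)_{k\ge0}$ is positive and log-convex with $t_0=1$, then all coefficients of $1/\sum t_kz^k$ after the constant term are nonpositive.

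**Lemma 3.2.** *There are nonnegative, nonincreasing, summable sequences $(U_k)_{k\ge0}$ and $(V_k)_{k\ge1}$ such that*
$$U(z):=\sum_{k\ge0}U_kz^k=\Big(1-\sum_{k\ge1}V_kz^k\Big)^{-1},\qquad \sigma(\theta)=\frac{c_*}{U(e^{\mathrm i\theta})U(e^{-\mathrm i\theta})}.$$
*In particular $U_0=1$ and $U(1)=\sqrt{c_*/2}$.*

*Proof.* Since $2\sum K_j<5-P_0$, the logarithmic series gives
$$\log\sigma=\log c_*-\sum_{k\ge1}\gamma_k(e^{\mathrm ik\theta}+e^{-\mathrm ik\theta})$$
with summable $\gamma_k\ge0$. Set $U(z)=\exp\sum\gamma_kz^k$. Then $U_k\ge0$, and both $U$ and $1/U$ have absolutely summable coefficients.

Comparing coefficients in $\sigma(\theta)U(e^{-\mathrm i\theta})=c_*/U(e^{\mathrm i\theta})$ yields
$$c_*V_k=\sum_{l\ge0}U_lK_{k+l}.$$
Sums of log-convex sequences are log-convex. So $(V_k)$ is positive, decreasing and log-convex, and the sequence
$$t_k=1-\sum_{l=1}^kV_l=\frac1{U(1)}+\sum_{l\ge1}V_{k+l},\qquad k\ge0,$$
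is positive and log-convex. Its generating function is $1/((1-z)U(z))$. Kaluza's theorem gives $U_k\le U_{k-1}$. $\square$

**Lemma 3.3.** *Let $a,\mu$ be bounded nonnegative sequences with $T_5a+\mu=s$, a constant.*

*(a) If $a_0=0$, then $\mu_0\ge c_*a_1$.*

*(b) If $a_j=0$ for all $j\le0$, then $\mu_0\le s\sqrt{c_*/2}$.*

*Furthermore,*
$$\liminf_{|I|\to\infty}\ \min_I\rho^{I,5}\ge(2c_*)^{-1/2}.\tag{3.5}$$

*Proof.* Put $y_j=a_j-\sum_{k\ge1}V_ka_{j-k}$. By Lemma 3.2, $c_*(y_j-\sum_{k\ge1}V_ky_{j+k})=s-\mu_j$, and therefore
$$c_*y_j=sU(1)-\sum_{k\ge0}U_k\mu_{j+k}.\tag{3.6}$$
If $a_0=0$, then
$$y_1-y_0=a_1+\sum_{k\ge1}(V_k-V_{k+1})a_{-k}\ge a_1,$$
$$c_*(y_1-y_0)=\mu_0-\sum_{k\ge1}(U_{k-1}-U_k)\mu_k\le\mu_0.$$
This proves (a). In case (b) we have $y_0=0$, and (3.6) gives $\mu_0\le sU(1)$.

For (3.5), take $I=\{1,\dots,N\}$, $a=\rho^{I,5}$ and $s=1$. Then $\mu=1-T_5a$ vanishes on $I$ and lies in $[0,3]$. Since $y_1=a_1$, (3.6) shows that $a_1\to U(1)/c_*=(2c_*)^{-1/2}$ as $N\to\infty$. Every point of $I$ is an endpoint of a subinterval of length at least $N/2$. Symmetry and monotonicity in $I$ now give (3.5). $\square$

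Part (a) is the source of the cycles. At a fixed point of the method one needs $\mu_0\le c$, while $a_1>1$ if $a_1\neq0$. Applying it requires us to exclude zeros in the other columns.

### 3.3 Zeros of Profiles

In this subsection $u$ is a profile with slope $s$, and $q=s\ell-u$. Thus $q\ge0$ and $Lq=\mu\ge0$.

**Lemma 3.4.** *We have $q(p)=o(|p|)$ as $|p|\to\infty$.*

*Proof.* Otherwise, by the Arzelà–Ascoli theorem, interpolants of $R^{-1}q(R\,\cdot)$ converge locally uniformly to a nonzero function along a sequence of integers $R\to\infty$. The limit is nonnegative and superharmonic in the open half-plane, hence positive there. So for some $\gamma>0$ and all large $R$ in the sequence, $q(R,j)\ge\gamma R$ for $|j|\le R$.

Define $\alpha>0$ by $\cosh\alpha=2-\cos\frac\pi{2R}$. Comparison with a harmonic function on $1\le i\le R$, $|j|\le R$ gives
$$q\ge\gamma R\,\frac{\sinh(\alpha\ell)}{\sinh(\alpha R)}\cos\frac{\pi j}{2R}.$$
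Since $\alpha R\to\pi/2$, we obtain $q\ge\gamma'\ell$ on $\Pi$ with $\gamma'>0$. This contradicts the definition of $s$. $\square$

**Lemma 3.5.** *Let $m\ge1$ and suppose that $u$ has no zero with $i>m$. Then $u\ge s(i-m)$ for $i\ge m$, and $u(m+1,\cdot)=s+P*u(m,\cdot)$. If $m=1$, then*
$$T_5u(1,\cdot)+\mu(1,\cdot)=s.\tag{3.7}$$

*Proof.* Let $\varepsilon>0$. By Lemma 3.4, for large $R$ the harmonic function
$$s(m-\tfrac12)+\varepsilon\big(2\ell+(j^2-\ell^2)/R\big)$$
dominates $q$ on the boundary of the box $m\le i\le R$, $|j|\le R$, and hence inside it. Letting $R\to\infty$ and then $\varepsilon\to0$ shows that $q$ is bounded for $i\ge m$.

Thus $u-s(i-m)$ is bounded, harmonic for $i>m$, and nonnegative in column $m$. The claims follow from (3.1) and (2.1). $\square$

**Lemma 3.6.** *If $u(1,0)=0$, then $u(1,\pm1)\le(1-\frac2\pi)s$ and $\mu(1,0)\le2s$. If also $u(1,1)=0$ or $u(1,-1)=0$, then $\mu(1,0)\le\frac\pi2s$.*

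*Proof.* The Green function of (2.1) is $\Gamma(p,z)=\frac14(\omega(p-\bar z)-\omega(p-z))$, where $\bar z$ is the mirror image of $z$. It tends to zero as $|p|\to\infty$. In column 1 it equals $\frac14$ for $p=z$ and $\frac1\pi-\frac14$ for adjacent nodes.

Let $Z$ consist of the one or two given zeros, and put $t=2s$ or $t=\frac\pi2s$ respectively. Then $t\sum_{z\in Z}\Gamma(\cdot,z)$ equals $s/2=q$ on $Z$. By the minimum principle it is at most $q$ everywhere. Equality at $(1,0)$ gives $Lq(1,0)\le t$. Evaluating at $(1,\pm1)$ in the first case gives the bound on $u$. $\square$

**Lemma 3.7.** *Suppose that $s>0$ and that $u$ has a zero with $i\ge2$. Then there are zeros $p_k=(i_k,j_k)$ with $i_k\ge2$ such that*

*(a) $u(i_k,j)>0$ whenever $|j|<|j_k|$;*

*(b) $u(p_k+\cdot)$ converges pointwise on $i\ge-1$ to a function $v\ge0$ with $v(i,j)\ge si$.*

*If $(j_k)$ is bounded, there is a last column $m\ge2$ that contains a zero of $u$.*

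*Proof.* Fix $\eta\in(0,s/4)$. On the box $1\le i\le R$, $|j|\le R$ put
$$\phi=(s-2\eta)\ell+\frac\eta R(\ell^2-j^2),$$
which is harmonic for $i\ge2$. As $R\to\infty$, the function $u-\phi$ behaves as follows.

- On $i=R$ and on $|j|=R$ it is at least $\eta\ell+\eta j^2/R-q\ge\eta R/2$, by Lemma 3.4.
- In column 1 it is at least $-\frac12(s-2\eta)-o(1)$.
- At the given zero it is at most $-\frac32(s-2\eta)+o(1)$.

So for large $R$ all its minimizers are interior. Let $p$ be a leftmost one. Then $u(p)=0$, since otherwise $u-\phi$ would be harmonic at $p$ and the left neighbour would also be a minimizer. Hence $u\ge\phi-\phi(p)$ on the box, which gives (a).

The Lipschitz constant of $u-\phi$ is bounded independently of $R$. The distance from $p$ to the sides $i=R$ and $|j|=R$ therefore tends to infinity. Within the box,
$$u(p+(i,j))\ge(s-2\eta)i-2\eta|j|\qquad(i\ge0).$$
Take $\eta_k\to0$ and $R_k$ sufficiently large, and pass to a subsequence using the Lipschitz bound. This gives (b).

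If $(j_k)$ is bounded, so is $(i_k)$, by Lemma 3.4. Then $p_k$ is constant along a subsequence and $v$ is a translate of $u$. The last claim follows from (b). $\square$

## 4 Termination of the Primal-Dual Active Set Method

### 4.1 Case $c<c_*$

**Proposition 4.1.** *Let $c<c_*$. Let $u$ be a profile with $\mu\le c$, and with $u\ge1$ wherever $u>0$. Then $u(1,\cdot)$ is either identically zero or everywhere positive.*

*Proof.* Otherwise, after a shift and a reflection in $j$, we have $u(1,0)=0$ and $u(1,1)\ge1$. By Lemma 3.6,
$$s\ge\frac\pi{\pi-2}>2.75.$$
If $u$ has no zero with $i\ge2$, then (3.7) and Lemma 3.3(a) give $\mu(1,0)\ge c_*>c$, a contradiction. So Lemma 3.7 applies.

(i) Let $w=v$ and $m=0$, or let $w=u$ and let $m\ge2$ be the last column containing a zero, if there is one. In both cases $w\ge s(i-m)$ and $-Lw\le c$ for $i\ge m$, and $w$ is harmonic at its positive nodes there.

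We claim that no zero of $w$ in column $m$ is followed, in either direction, by four consecutive positive nodes. Otherwise, label the zero $(m,0)$ and these nodes $(m,1),\dots,(m,4)$. By (3.1), Lemma 3.1 and (3.3),
$$c\ge w(m+1,0)+w(m,1)\ge s(1+0.48K_1+0.625K_2)>1.58\,s>4.34,$$
which is false.

(ii) If $|j_k|\ge3$ for infinitely many $k$, then Lemma 3.7(a) shows that $v\ge1$ at four consecutive nodes of column $0$ next to the origin. This contradicts (i). So a last column $m\ge2$ exists. By (i), every run of positive nodes in it has length at most three.

(iii) Let $\bar a=\sup u(m,\cdot)$. The maximum principle for bounded functions in the strip $1\le i\le m$, together with Lemma 3.5, gives
$$u\le\frac{\bar a\,\ell}{m-\frac12}\quad(i\le m),\qquad s\le u(m+1,\cdot)\le s+\bar a.$$
Since $\mu\le c$, a node of column $m$ next to a zero in that column has value at most $c-s$. The middle node of a run of three therefore has value at most $\frac14\big(2(c-s)+s+2\bar a\big)$. Consequently
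$$\bar a\le\max(0,\,c-s/2)<3.$$
The strip estimate now gives $u(1,1)\le\bar a/(2m-1)<1$, a contradiction. $\square$

**Corollary 4.1.** *Assume (H), $c<c_*$ and $\beta>0$. For all sufficiently large even $n$, if the method terminates, then its last iterate vanishes on the two middle columns.*

*Proof.* At each node of the right half, a last iterate satisfies either $u_n>1$ and $\mu_n=0$, or $u_n=0$ and $\mu_n\le c$.

Suppose the claim fails for infinitely many $n$, and let $j_n$ be the least row with $u_n(1,j_n)>0$. Lemma 2.2 gives a profile with $u(1,0)\ge1$. It satisfies the assumptions of Proposition 4.1, but $u(1,-1)=0$. $\square$

**Theorem 4.1.** *Assume (H), $f\not\equiv0$ and $0<c<c_*$. There is a $\beta_0=\beta_0(f,c)>0$ with the following property. For each $\beta\in(0,\beta_0)$ there is an $n_0$ such that the method (1.2) cycles for every even $n\ge n_0$.*

*Proof.* By Corollary 4.1, it suffices to find a node in column 1 at which $u^k>1$ for all $k$.

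Choose a connected $C^\infty$ domain $D$ with $\overline D\subset[\frac12,1)\times(0,1)$, such that $\partial D$ contains a segment of the midline and $f\not\equiv0$ in $D$. Choose a nonzero $\tilde f\in C_c^\infty(D)$ with $0\le\tilde f\le f$. By Hopf's lemma, for small $\varepsilon>0$ the solution of
$$-\Delta w=\tilde f-\varepsilon\ \text{ in }D,\qquad w=0\ \text{ on }\partial D$$
satisfies $w\ge\gamma\operatorname{dist}(\cdot,\partial D)$ for some $\gamma>0$. Extend $w$ smoothly. The extension is negative just outside $\overline D$.

Let $\hat p$ be the position of the node $p$ shifted by $h/2$ to the left. Put $B=\{p:\hat p\in D\}$ and $\psi(p)=w(\hat p)$. The set $B$ lies in columns $\ge2$. For small $h$ the following hold.

- Some node $p_*$ in column 1 has $\hat p_*\in\partial D$.
- We have $h^{-2}L\psi\le f$ on $B$, and $\psi\le0$ at the neighbours of $B$ outside $B$.
- Every $p\in B\cup\{p_*\}$ has a neighbour $p'\in B$ with $\operatorname{dist}(\hat p',\partial D)\ge h/2$. Near $\partial D$ this holds because some lattice direction makes an angle of at most $\pi/4$ with the inner normal.

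Suppose $B\cup\{p_*\}\subset S^k$. Then $x^k\ge\psi$ on $B$ by comparison. For $p\in B\cup\{p_*\}$ it follows that
$$u^k(p)\ge\frac{u^k(p')}5\ge\frac{\gamma h}{10\tau}=\frac\gamma{10}\sqrt{\frac c{2\beta}}.$$
This exceeds $1$ if $\beta<\beta_0:=c\gamma^2/200$. Then $B\cup\{p_*\}\subset S^{k+1}$, and induction completes the proof. $\square$

**Remark 4.1.** On a given grid the cycle does not need exact symmetry. For fixed $n$, $f$ and $c$, ties in (1.2) occur for only finitely many $\beta$. For every other $\beta$, the whole sequence $(S^k)$ is unchanged by sufficiently small perturbations of the load vector, odd or not.

### 4.2 Case $c>c_*$

**Theorem 4.2.** *Assume (H), $c>c_*$ and $\beta>0$. For all sufficiently large $n$, the sets $S^k$ decrease and the method (1.2) terminates.*

*Proof.* Odd $n$ are covered by Corollary 2.1. Suppose that for infinitely many even $n$ there is a first index $k=k(n)$ with $S^{k+1}\not\subset S^k$. Then $\mu^k>c$ at some node outside $S^k$. By Lemma 2.1 it lies in column 1, say at $(1,j_n)$.

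Apply Lemma 2.2 to $u^k$ and to the earlier iterate at which this node was removed. We obtain profiles $u\le u'$. They are nonzero, because the values of $u$ at the neighbours of $(1,0)$ sum to at least $c$. Moreover,
$$u(1,0)=0,\qquad\mu(1,0)\ge c,\qquad u'(1,0)\le1,\qquad Lu'(1,0)=0.\tag{4.1}$$
By Lemma 3.6, the slope of $u$ satisfies $s\ge c/2>2.16$.

(i) *A property inherited from the iteration.* For finite $B\subset\Pi$, let $u_B$ be harmonic in $B$ and equal to $u$ off $B$. Then $u_B\ge u$, and $u_B$ increases with $B$. We claim:
$$\text{if $B$ contains a zero of $u$, then $u_B\le1$ at some zero of $u$ in $B$.}\tag{4.2}$$

Identify $B$ with its translate in the grid. If $B\subset S^k$ for infinitely many $n$, then $u_B=u$ and the claim is clear. Otherwise let $l<k$ be the last index with $B\subset S^l$, and take $p\in B\setminus S^{l+1}$. Since $u^l\ge u^k$ and $Lu^l\ge0$ on $B$,
$$(u^k)_B(p)\le u^l(p)\le1,\qquad u^k(p)=0.$$
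Passing to the limit along a subsequence with fixed $p$ proves (4.2).

Now let $(w,m,\delta)=(u,1,5)$ if $u$ has no zero with $i\ge2$. Otherwise let $(w,m,\delta)=(v,0,4)$, with $v$ from Lemma 3.7. Property (4.2) passes to $v$ for finite sets $B\subset\{i\ge0\}$ containing the origin. In both cases $w\ge s(i-m)$ for $i\ge m$.

Let $I$ be a finite interval containing $0$. Apply (4.2) to the sets
$$B_N=(\{m\}\times I)\cup\{m<i\le m+N,\ |j|\le N\}.$$
All zeros of $w$ in $B_N$ lie in $\{m\}\times I$. At one of them the increasing sequence $w_{B_N}$ stays at most $1$. The value of a nonnegative harmonic function at a node bounds its neighbours up to a factor $5$, so the sequence has a finite limit. Lemma 3.1 applied to this limit gives
$$s\rho^{I,\delta}_j\le1\quad\text{for some }j\in I\text{ with }w(m,j)=0.\tag{4.3}$$

(ii) *All zeros lie in column 1.* Otherwise (4.3) with $|I|=4$ and (3.3) give $0.48\,s\le1$. This contradicts $s>2.16$. Thus (3.7) holds, and (4.3) holds for $(u,1,5)$.

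(iii) *The zero $(1,0)$ is not isolated.* Suppose that both $u(1,\pm1)$ are positive. Then $d=u'-u\ge0$ is harmonic at these nodes and for $i\ge2$. Write $d_j=d(1,j)$ and $\kappa=5-P_0$. By (3.1), $\kappa d_{\pm1}\ge K_1d_0$. Using (4.1), we find
$$c\le Ld(1,0)\le\kappa d_0-K_1(d_1+d_{-1})\le\Big(\kappa-\frac{2K_1^2}\kappa\Big)d_0<4.08,$$
which is false. Lemma 3.6 therefore gives $s\ge2c/\pi>2.75$.

(iv) *Conclusion.* Let $J$ be the maximal interval of zeros of $u(1,\cdot)$ that contains $0$.

If $J$ is finite, enlarge it by one node at each end to obtain $I$. By (3.4), $\rho^{I,5}\ge0.365$ on $J$. This contradicts (4.3), since $0.365\cdot2.75>1$.

If $J$ is infinite, we may assume after a reflection that it contains all $j\le0$. Then (4.3) and (3.5) give $s\le\sqrt{2c_*}$. By Lemma 3.3(b),
$$c\le\mu(1,0)\le s\sqrt{c_*/2}\le c_*,$$
again a contradiction. $\square$

**Remark 4.2.** Raising the weight does not discard global minimizers. By [IK, Theorem 2.5], a global minimizer of (1.1) has $|x_p|\ge h\sqrt{\beta/2}$ on its support, and $\lambda=f-Qx$ satisfies $|\lambda_p|\le\sqrt{8\beta}/h$ elsewhere. It is therefore a fixed point of (1.2) for every $c>4$. Theorem 4.2 does not assert that the fixed point reached is a global minimizer.

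**Remark 4.3.** The proofs use compactness and give no value of $n_0$. They do not determine the length of the cycles, and they leave the case $c=c_*$ open.

## 5 An Example with Quadratically Many Steps

For $f\ge0$ and $c\ge4$, Corollary 2.1 allows at most $n^2$ steps that change the active set. The following example shows that this order is attained. Its data $b$ are uniformly bounded, while the load depends on the mesh and is concentrated near the diagonals.

**Theorem 5.1.** *Let $c\ge4$ and $\beta>0$. For every odd $n\ge3$ there is a load $f=A^Tb\ge0$ with $|b|_\infty\le\frac32\sqrt{2\beta/c}$ for which the method (1.2) needs at least $(n^2-1)/72$ steps.*

*Proof.* Number the nodes by $1\le i,j\le n$. Let $d=\min(i,j,n+1-i,n+1-j)$, let $\chi$ be the indicator function of the two diagonals, and put
$$w_m=\max\big(0,\tfrac54(d-m)-\tfrac14\chi\big),\qquad g=Lw_0.$$
Off the diagonals, $Ld=0$ and $L\chi\le0$. On them, $Ld\ge2$ and $L\chi\le4$. Thus $g\ge0$. The corresponding data are $b=\tau Aw_0$, and they satisfy the stated bound.

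On $\{d>m\}$ and at all its neighbours we have $w_m=w_0-\frac54m$. Hence $w_m$ is the iterate belonging to $S=\{d>m\}$.

Suppose the method has reached this set, and that the ring $\mathcal R=\{d=m+1\}$ has sides of $2t+1\ge3$ nodes. Then $w_m=1$ at the corners of $\mathcal R$, $w_m=\frac54$ on the rest of $\mathcal R$, and $w_m\ge\frac94$ inside. The next step removes exactly the four corners. By Corollary 2.1, removed nodes never return.

While part of $\mathcal R$ remains, the strong maximum principle gives $u>w_{m+1}\ge1$ on $\{d>m+1\}$. So only nodes of $\mathcal R$ are removed. The difference $q=w_m-u$ is harmonic on the current set, lies in $[0,\frac54]$, vanishes on $\{d\le m\}$, and is at least $1$ at the removed nodes of $\mathcal R$. A ring node next to one of these has $q\ge\frac14$ and is removed in the following step. The method therefore reaches $S=\{d>m+1\}$.

Now consider a ring node at maximum-norm distance at least $10$ from all removed nodes of $\mathcal R$. Choose local coordinates in which it is $(1,0)$ and $i$ increases inward. On $0\le i\le10$, $|j|\le10$, the harmonic function
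$$\frac54\Big(\frac i5+\frac{j^2-i^2}{100}\Big)$$
is nonnegative, and it is at least $\frac54$ on $i=10$ and on $|j|=10$. It therefore dominates $q$. Hence $q(1,0)<\frac14$, and the node is kept.

The removed part of $\mathcal R$ thus spreads by at most $9$ per step, and it needs at least $t/9$ steps to reach the midpoints of the sides. Summing over $t=1,\dots,(n-1)/2$ gives $(n^2-1)/72$. $\square$
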